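# A short proof of the Osmolovskii–Veliov condition for metric sub-regularity in affine optimal control with free end state

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Lagrange problem of optimal control with fixed horizon, free terminal state and a convex compact set of control values. The data are affine in the control and twice continuously differentiable in the state, uniformly in time. Osmolovskii and Veliov proved that the optimality mapping of this problem is Strongly Metrically sub-Regular (SMsR) at a reference solution, provided that a linear-quadratic functional of the feasible control variations grows quadratically in $L^1$. We give a shorter proof of their theorem, including its claim about the dependence of the SMsR parameters on the data. The difference between a perturbed solution and the reference one satisfies a linear Hamiltonian system exactly, and a Lagrange identity for this system yields the functional in the hypothesis. The proof needs no perturbation theorem for sub-regular mappings and no estimate of the distance between nonlinear and linearized trajectories.

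**Key words:** optimal control, affine control problems, metric sub-regularity, Pontryagin's maximum principle, Lagrange identity

**AMS subject classifications:** 49K40, 49J53, 49K15

## 1 Introduction

This note concerns the optimal control problem

$$\min \int_0^T g(t,x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t)),\quad x(0)=x^0, \tag{2}$$

$$u(t)\in U,\quad t\in[0,T]. \tag{3}$$

Here $T>0$, $x^0\in\mathbb R^n$ and $U\subset\mathbb R^m$ are given, and $x(T)$ is unconstrained. We write $\mathcal U$ for the set of measurable controls satisfying (3) almost everywhere (a.e.). The control enters the data affinely:

$$f(t,x,u)=a(t,x)+B(t,x)u,\qquad g(t,x,u)=w(t,x)+\langle s(t,x),u\rangle. \tag{4}$$

Pontryagin's conditions for (1)–(3) form an inclusion $0\in\mathcal F(y)$ for the triple $y=(x,u,p)$ of state, control and co-state. We are interested in the following property of the *optimality mapping* $\mathcal F$ (see [7]).

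**Definition 1.1** *Let $\mathcal Y$ and $\mathcal Z$ be metric spaces, $\mathcal F:\mathcal Y\rightrightarrows\mathcal Z$, and $\hat z\in\mathcal F(\hat y)$. We call $\mathcal F$* SMsR *at $\hat y$ for $\hat z$, with parameters $\alpha>0$, $\beta>0$ and $c$, if*

$$z\in\mathcal F(y),\quad d_{\mathcal Z}(z,\hat z)\le\alpha,\quad d_{\mathcal Y}(y,\hat y)\le\beta\quad\Longrightarrow\quad d_{\mathcal Y}(y,\hat y)\le c\,d_{\mathcal Z}(z,\hat z).$$

Osmolovskii and Veliov [9, Theorem 3.1] established this property, with the $L^1$-metric for the controls, under the smoothness assumption (A1) and the growth assumption (A2') recalled below. They first replace $\mathcal F$ by its linearization, using a perturbation theorem from [2] and three remainder estimates. (The survey [8] discusses this linearization principle.) For the linearized mapping, they integrate by parts the product of the state and co-state increments. This gives the second variation at a pair to which (A2') does not apply. The pair must therefore be compared with a solution of the unperturbed linearized equation, and the proof ends with a quadratic inequality.

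Two later arguments are close to ours. Domínguez Corella, Quincampoix and Veliov [5] prove a stronger regularity property under stronger hypotheses. They also linearize the mapping first, and then reduce it to a mapping of the control alone. Domínguez Corella and Veliov [6] give a brief argument for sub-regularity, but they assume growth directly for the switching function of the *nonlinear* system. Deriving that assumption from (A2') requires an additional expansion of the switching function with respect to the control. Such expansions are developed for elliptic problems in [4].

Our aim is a direct proof of the theorem of [9], under the same assumptions. We write the increment $y-\hat y$ as a solution of a linear Hamiltonian system whose matrix is an averaged Hessian. We then pair this system with the solution of the linearized state and co-state equations driven by the *same* control increment. By the symmetry of the Hessian, the result is exactly the second variation to which (A2') applies. The nonlinearity leaves a single error term, which contains the difference of two matrices.

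The tools are classical: Grönwall's inequality, the integral mean value formula and the Lagrange identity (see e.g. [3]). Testing the control inclusion with the reference control is done as in [9]. The linearized co-state and formula (15) below appear in [5, Section 3]. Weighting residuals with the solution of an auxiliary linear problem is a familiar device in numerical analysis [1]. Only the resulting proof is offered as new.

Section 2 contains the setting and an estimate for linear systems. The theorem is stated and proved in Section 3.

## 2 Preliminary analysis

**Assumption (A1).** The set $U$ is convex and compact. The functions $a,B,w,s$ in (4) are measurable in $t$ and twice differentiable in $x$. On every bounded set of points $(t,x)$, they and their first two derivatives in $x$ are bounded, and the second derivatives are continuous in $x$ uniformly in $t$.[^1]

[^1]: In [9] these requirements are worded for $f$ and $g$ with $u\in U$, which is equivalent if $U$ has an interior point. For general $U$, our proof uses no bounds other than those in Remark 2.1. These are standing hypotheses of [9, Remark 2.1] and enter the statement of the theorem there.

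Vectors carry the Euclidean norm, and matrices and higher derivatives the operator norm. The norm of $L^k$ on $[0,T]$ is $\|\cdot\|_k$. In $W^{1,1}$ we use $\|x\|_{1,1}:=|x(0)|+\|\dot x\|_1$, which majorizes $\|x\|_\infty$. For triples in $W^{1,1}\times L^1\times W^{1,1}$ we set

$$\|(x,u,p)\|:=\|x\|_{1,1}+\|u\|_1+\|p\|_{1,1}.$$

The argument $t$ is often omitted.

For $y=(x,u,p)$ let $H(t,y):=g(t,x,u)+\langle p,f(t,x,u)\rangle$, so that $\nabla_pH=f$. The optimality system is

$$\dot x=\nabla_pH(t,y),\quad x(0)=x^0,\qquad \dot p=-\nabla_xH(t,y),\quad p(T)=0, \tag{5}$$

$$0\in\nabla_uH(t,y)+N_U(u), \tag{6}$$

where $N_U(u):=\{q:\langle q,u'-u\rangle\le0\ \text{ for all }u'\in U\}$ for $u\in U$. We fix a solution $\hat y=(\hat x,\hat u,\hat p)\in W^{1,1}\times\mathcal U\times W^{1,1}$ of (5), (6). A hat over a function means evaluation along $\hat y$, and

$$\hat A:=\hat f_x,\qquad \hat B:=\hat f_u,\qquad \hat\sigma:=\nabla_u\hat H,\qquad \hat Q:=\hat H_{yy}.$$

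**Remark 2.1** Fix a convex compact set $\bar S\subset\mathbb R^n$ containing the unit balls around $\hat x(t)$ and $\hat p(t)$ for all $t$. By (A1), the following exist, uniformly on $[0,T]\times\bar S\times U\times\bar S$:

- a bound $M$ for $f_x$, $f_u$, $f_{ux}$, $H_{xx}$, $H_{ux}$, $H_{xxu}$ and $H_{xxp}$;
- a Lipschitz constant $L$ in $x$ for $f_x$, $H_{ux}$ and $H_{up}$;
- a nondecreasing modulus of continuity $\bar\omega$ in $x$ for $H_{xx}$, with $\bar\omega(0+)=0$.

The objects denoted by $\bar S$, $M$, $L$, $\bar\omega$ in [9, Remark 2.1] have all these properties.

We split vectors in $\mathbb R^{n+m+n}$, and square matrices of that size, into blocks labelled $x,u,p$. A measurable symmetric matrix function $Q$ on $[0,T]$ will be called *admissible* if $Q_{uu}=0$, $Q_{pp}=0$, and all its blocks are bounded by $M$. For example, $\hat Q$ is admissible. Given such a $Q$, functions $v,\xi,\pi\in L^1$ and $\nu\in\mathbb R^n$, consider the following linear system for $\Delta y=(\Delta x,v,\Delta p)$:

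$$\begin{aligned}
\Delta\dot x&=(Q\Delta y)_p-\xi, & \Delta x(0)&=0,\\
\Delta\dot p&=-(Q\Delta y)_x+\pi, & \Delta p(T)&=\nu .
\end{aligned} \tag{7}$$

**Proposition 2.1** *For admissible $Q$, system (7) has a unique solution, and*

$$\|\Delta y\|\le c_1\big(\|v\|_1+\|\xi\|_1+\|\pi\|_1+|\nu|\big), \tag{8}$$

*where $c_1>0$ depends only on $M$ and $T$.*

**Proof.** Since $Q_{pp}=0$, the first equation does not contain $\Delta p$. We solve it forward in time and then solve the second one backward. Apply Grönwall's inequality to the functions $\int_0^t|\Delta\dot x|$ and $|\nu|+\int_t^T|\Delta\dot p|$, which majorize $|\Delta x(t)|$ and $|\Delta p(t)|$. This gives

$$\|\Delta x\|_{1,1}\le e^{MT}\big(M\|v\|_1+\|\xi\|_1\big),$$

$$\tfrac12\|\Delta p\|_{1,1}\le|\nu|+\|\Delta\dot p\|_1\le e^{MT}\big(|\nu|+MT\|\Delta x\|_\infty+M\|v\|_1+\|\pi\|_1\big).$$

Together these imply (8). Q.E.D.

For $v\in L^1$, we denote by $\delta y=(\delta x,v,\delta p)$ the solution of (7) with $Q=\hat Q$ and with $\xi,\pi,\nu$ equal to zero. Explicitly,

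$$\begin{aligned}
\dot{\delta x}&=(\hat Q\delta y)_p=\hat A\,\delta x+\hat Bv, & \delta x(0)&=0,\\
-\dot{\delta p}&=(\hat Q\delta y)_x=\hat H_{xx}\delta x+\hat H_{xu}v+\hat A^\top\delta p, & \delta p(T)&=0.
\end{aligned} \tag{9}$$

The first line is the linearized state equation. The second variation is

$$\Omega(\delta x,v):=\int_0^T\Big[\tfrac12\langle\hat H_{xx}\delta x,\delta x\rangle+\langle\hat H_{ux}\delta x,v\rangle\Big]dt.$$

## 3 Strong metric sub-regularity of the optimality mapping

As in [9], we work in the spaces

$$\mathcal Y:=\{(x,u,p)\in W^{1,1}\times\mathcal U\times W^{1,1}:\ x(0)=x^0\},\qquad \mathcal Z:=L^1\times L^1\times\mathbb R^n\times L^\infty .$$

The distance in $\mathcal Y$ is $\|y-y'\|$. The norm of $z=(\xi,\pi,\nu,\rho)\in\mathcal Z$ is $\|z\|:=\|\xi\|_1+\|\pi\|_1+|\nu|+\|\rho\|_\infty$. The optimality mapping $\mathcal F:\mathcal Y\rightrightarrows\mathcal Z$ (denoted by $\psi+\Psi$ in [9]) is defined by letting $z\in\mathcal F(y)$ mean that, a.e. in $[0,T]$,

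$$\xi=-\dot x+\nabla_pH(t,y),\quad \pi=\dot p+\nabla_xH(t,y),\quad \nu=p(T),\quad \rho\in\nabla_uH(t,y)+N_U(u). \tag{10}$$

In particular, $0\in\mathcal F(\hat y)$.

**Assumption (A2').** For some $c_0>0$ and all $v\in\mathcal U-\hat u$, with $\delta x$ given by (9),

$$\int_0^T\langle\hat\sigma,v\rangle\,dt+2\Omega(\delta x,v)\ge c_0\|v\|_1^2 .$$

**Theorem 3.1** (Osmolovskii and Veliov [9]) *Suppose that (A1) and (A2') hold. Choose $\beta\in(0,1]$ so small that*

$$\varepsilon:=T\bar\omega(\beta)+(T+1)(L+M)\beta\le\frac{c_0}{2c_1^2}. \tag{11}$$

*Then all $y\in\mathcal Y$ and $z\in\mathcal F(y)$ with $\|y-\hat y\|\le\beta$ satisfy*

$$\|y-\hat y\|\le c\,\|z\|,\qquad c:=2c_1\Big(1+\frac{c_1}{c_0}\Big). \tag{12}$$

*Thus $\mathcal F$ is SMsR at $\hat y$ for zero, with arbitrary $\alpha$ and with $\beta$ and $c$ depending only on $L$, $M$, $T$, $\bar\omega$ and $c_0$.*

The proof rests on the following identity.

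**Proposition 3.1** *Let $Q$ be admissible, and let $\Delta y$ and $\delta y$ solve (7) and (9) with the same $v$. Then*

$$2\Omega(\delta x,v)=\int_0^T\Big[\langle(Q\Delta y)_u,v\rangle+\langle\pi,\delta x\rangle+\langle\xi,\delta p\rangle-\langle(Q-\hat Q)\Delta y,\delta y\rangle\Big]dt-\langle\nu,\delta x(T)\rangle. \tag{13}$$

**Proof.** From (7), (9) and the symmetry of $\hat Q$,

$$\begin{aligned}
\langle Q\Delta y,\delta y\rangle&=\langle\pi-\Delta\dot p,\delta x\rangle+\langle(Q\Delta y)_u,v\rangle+\langle\Delta\dot x+\xi,\delta p\rangle,\\
\langle\hat Q\Delta y,\delta y\rangle=\langle\hat Q\delta y,\Delta y\rangle&=-\langle\dot{\delta p},\Delta x\rangle+\langle(\hat Q\delta y)_u,v\rangle+\langle\dot{\delta x},\Delta p\rangle .
\end{aligned} \tag{14}$$

Subtract the second line from the first and integrate. The terms with time derivatives add up to $\frac{d}{dt}\big[\langle\Delta x,\delta p\rangle-\langle\Delta p,\delta x\rangle\big]$, whose integral is $-\langle\nu,\delta x(T)\rangle$. Hence the right-hand side of (13) equals $\int_0^T\langle(\hat Q\delta y)_u,v\rangle\,dt$. Using (9) again,

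$$\begin{aligned}
\langle(\hat Q\delta y)_u,v\rangle&=\langle\hat H_{ux}\delta x,v\rangle+\langle\hat Bv,\delta p\rangle\\
&=\langle\hat H_{xx}\delta x,\delta x\rangle+2\langle\hat H_{ux}\delta x,v\rangle+\frac{d}{dt}\langle\delta x,\delta p\rangle .
\end{aligned} \tag{15}$$

Since $\delta x(0)=\delta p(T)=0$, the integral of (15) is $2\Omega(\delta x,v)$. Q.E.D.

**Proof of Theorem 3.1.** Let $z\in\mathcal F(y)$ and $\|y-\hat y\|\le\beta$. Put $\Delta y=(\Delta x,v,\Delta p):=y-\hat y$. As $\beta\le1$, the segment from $\hat y(t)$ to $y(t)$ lies in $\bar S\times U\times\bar S$. Therefore the averaged Hessian

$$Q(t):=\int_0^1H_{yy}\big(t,\hat y(t)+\theta\Delta y(t)\big)\,d\theta$$

is admissible, and $Q\Delta y=\nabla_yH(t,y)-\nabla_y\hat H$. Comparing (10) with (5), we see that $\Delta y$ solves (7). The last relation in (10), tested with $\hat u(t)\in U$, gives

$$\langle\hat\sigma+(Q\Delta y)_u,v\rangle\le\langle\rho,v\rangle. \tag{16}$$

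Let $\delta y$ solve (9) for this $v$. By Proposition 2.1,

$$\|\Delta y\|\le c_1\big(\|v\|_1+\|z\|\big),\qquad\|\delta y\|\le c_1\|v\|_1. \tag{17}$$

Next we bound the matrix $E:=Q-\hat Q$. The blocks $E_{uu}$ and $E_{pp}$ vanish. By (4) and Remark 2.1,

$$\begin{aligned}
|E_{xx}|&\le\bar\omega(\beta)+M|\Delta p|+M|v|, & |E_{px}|&\le L|\Delta x|+M|v|,\\
|E_{ux}|&\le L|\Delta x|+M|\Delta p|, & |E_{up}|&\le L|\Delta x|.
\end{aligned}$$

Here $\|\Delta x\|_\infty$, $\|\Delta p\|_\infty$ and $\|v\|_1$ are at most $\beta$. So the blocks without an index $u$ have $L^1$-norm at most $\varepsilon$, and those with an index $u$ have $L^\infty$-norm at most $\varepsilon$. Summing over the blocks, we get

$$\int_0^T|\langle E\Delta y,\delta y\rangle|\,dt\le\varepsilon\,\|\Delta y\|\,\|\delta y\|. \tag{18}$$

Now we use (A2'), then (13) with (16), and then (18):

$$\begin{aligned}
c_0\|v\|_1^2&\le\int_0^T\langle\hat\sigma,v\rangle\,dt+2\Omega(\delta x,v)\\
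&\le\int_0^T\Big[\langle\rho,v\rangle+\langle\pi,\delta x\rangle+\langle\xi,\delta p\rangle-\langle E\Delta y,\delta y\rangle\Big]dt-\langle\nu,\delta x(T)\rangle\\
&\le\big(\|z\|+\varepsilon\|\Delta y\|\big)\,\|\delta y\|.
\end{aligned}$$

The second estimate in (17) then yields $\|v\|_1\le\frac{c_1}{c_0}\big(\|z\|+\varepsilon\|\Delta y\|\big)$, which is also true if $v=0$. We insert this in the first estimate in (17) and recall (11):

$$\|\Delta y\|\le c_1\Big(1+\frac{c_1}{c_0}\Big)\|z\|+\frac12\|\Delta y\|.$$

This is (12). Q.E.D.

**Remark 3.1** Assumption (A2') was applied only to $v=u-\hat u$, and $\|v\|_1\le\beta$. Hence it is enough to require it for $\|v\|_1\le\alpha_0$, with some $\alpha_0>0$, and to choose $\beta\le\alpha_0$.

**Remark 3.2** We indicate what has become of each step of the proof in [9].

- The linearized optimality mapping and the perturbation theorem [9, Proposition 3.1] are not needed. All that remains of them is the absorption of $\frac12\|\Delta y\|$ in the last line.
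- The three remainder estimates in [9, Proposition 3.2] are replaced by (18), which only expresses the continuity of $H_{yy}$.
- The estimate of $\Delta x-\delta x$ and the passage from $\Omega(\Delta x,v)$ to $\Omega(\delta x,v)$ disappear, because (13) contains $\Omega(\delta x,v)$ itself.
- No quadratic inequality has to be solved, because every error term contains the factor $\delta y$, whose norm is at most $c_1\|v\|_1$.

The only additional object is $\delta p$, and it is estimated by the same Proposition 2.1 as $\Delta y$. In contrast to the reductions in [4, 5, 6], the nonlinear state and co-state are never treated as functions of the control, so no existence, stability or differentiability result for such functions is required.
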